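# On Dropout and Rate–Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the regularizer that dropout induces in networks with skip connections and unrestricted activations. For the squared loss and a linear readout, we prove three results. (a) The explicit regularizer of every such network is a spectral term plus one regression error per block. (b) For wide or sequential architectures, the induced regularizer solves a convex rate allocation problem. It is the squared nuclear norm for one block and approaches a squared Schatten quasi-norm for several wide blocks. (c) Suppose $N$ units feed the output, each kept with probability $\theta$, and $N$ is at least the rank of the target. Then, for every data distribution, the least excess risk is exactly Shannon's Gaussian distortion–rate function at rate $\frac N2\log\frac1{1-\theta}$. Linear residual networks attain these values on linear targets and have no spurious valleys when they are wide. We also obtain sharp bounds for ReLU residual networks, for the cross-entropy, and for convex regression losses.

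## 1 Introduction

A large neural network can fit its data in many ways, and the training procedure chooses among them. Dropout (Srivastava et al., 2014) is a standard part of that procedure. It silences random hidden units at every step, which on average adds a penalty to the risk. Its inductive bias is described by the least value of this penalty among the networks that compute a given function.

With one linear hidden layer, that least value is a multiple of the squared nuclear norm (Cavazza et al., 2018; Mianjy et al., 2018). Mianjy and Arora (2019) proved that the squared nuclear norm is still the convex envelope in plain deep linear networks. They found the global optima under a gap condition that forces rank one. They asked which maps and architectures dropout favors, and left nonlinear activations and other losses open.

We study these questions for networks with skip connections. In such a network, a later block can observe the damage done by earlier masks and repair it. We show that the best repair is linear in the error, even when arbitrary nonlinear computation is allowed. This makes the problem exactly solvable. Each unit that feeds the output turns out to be worth at most $\frac12\log\frac1{1-\theta}$ nats, which is half a bit when $\theta=1/2$, and residual networks can extract this amount in full.

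### 1.1 Notation

We write $\|v\|_Q^2=v^\top Qv$ and $a_+=\max(a,0)$. The matrix $S^+$ is the pseudoinverse of $S$, and $\operatorname{Diag}(S)$ is its diagonal part. Logarithms are natural. For a square-integrable $\mathbb R^p$-valued function $f$ of the input $x$, let
$$\Sigma_f=\mathbb E[f(x)f(x)^\top]=\sum_{i=1}^r\sigma_i^2v_iv_i^\top,$$
with orthonormal $v_i$ and $\sigma_i>0$. We call $r$ the *rank* of $f$ and the $\sigma_i$ its *singular values*. Put $\|f\|_q=(\sum_i\sigma_i^q)^{1/q}$ and $\|f\|_*=\|f\|_1$. If $f(x)=Mx$ and $C=\mathbb E[xx^\top]$, the $\sigma_i$ are the nonzero singular values of $MC^{1/2}$.

### 1.2 Problem Setup

Let $(x,y)\in\mathbb R^{d_0}\times\mathbb R^p$ have finite second moments. Fix a retention probability $\theta\in(0,1)$ and set
$$\lambda=\frac{1-\theta}{\theta},\qquad \rho=\log\frac1{1-\theta}=\log\Big(1+\frac1\lambda\Big).$$
An *architecture* is a list of block widths $d_1,\dots,d_k$, with total $N=\sum_ld_l$. A *network* with this architecture outputs $z_k$, where
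$$z_0=0,\qquad z_l=z_{l-1}+U_lB_lh_l. \tag{1}$$
Here $U_l\in\mathbb R^{p\times d_l}$ is a weight matrix and $B_l=\operatorname{diag}(b_l)/\theta$. The entries of the masks $b_l$ are i.i.d. Bernoulli$(\theta)$ and independent of the data.

The activation $h_l\in\mathbb R^{d_l}$ is **any** square-integrable function of $(x,\omega,b_1,\dots,b_{l-1})$. The variable $\omega$ is further independent randomness, such as the masks of units that do not feed the output directly. We call the $N$ coordinates of the $h_l$ the *readout units*. We may assume that every column of $U_l$ is nonzero, since a zero column can be replaced by a nonzero one with zero activation.

The model covers every feed-forward network whose output is a linear combination of independently dropped units.

- In a plain network only the last hidden layer is read out, so $k=1$.
- In a residual or densely connected network with a linear head, each branch gives a block. Branches may contain attention, normalization, or further dropout.
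- Any wiring of $N$ readout units, listed in topological order, fits the architecture $d_1=\dots=d_N=1$.

An undropped path $g(x)$ to the output, such as a bias or an identity path, is handled by replacing $y$ with $y-g(x)$. The simplest instance of (1) is the *linear residual network*
$$h_l=A_lx+V_lz_{l-1}, \tag{2}$$
whose blocks read the stream $(x,z)$ and write to its second part.

The *network map* is the average $f(x)=\mathbb E[z_k\mid x]$ over masks. The *dropout objective* splits as
$$L_\theta=\mathbb E\|y-z_k\|^2=\mathbb E\|y-f(x)\|^2+R,\qquad R=\mathbb E\|z_k-f(x)\|^2.$$
Following Mianjy and Arora (2019), we call $R$ the *explicit regularizer*. The *induced regularizer* $\Theta(f)$ is the infimum of $R$ over the networks of the given architecture with map $f$.

Our contributions are the following.

1. We give an exact formula for $R$ that holds for all activations.
2. We compute $\Theta$ for wide and for sequential architectures, and bound it for all others.
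3. We find all global minimizers of $L_\theta$ in these two cases, with no gap condition. The best value over all wirings is Shannon's distortion–rate function. Wide linear residual networks have no spurious valleys.
4. We prove sharp bounds for ReLU residual networks and for other losses.

Section 2 states the results, Section 3 explains the proofs, and Section 4 gives an example. Section 5 discusses earlier work. Complete proofs are in Appendix A.

## 2 Main Results

### 2.1 The explicit regularizer

Starting from $Q_k=I$, define for $l=k,\dots,1$
$$H_l=U_l^\top Q_lU_l+\lambda\operatorname{Diag}(U_l^\top Q_lU_l),\quad K_l=H_l^{-1}U_l^\top Q_l,\quad Q_{l-1}=Q_l-K_l^\top H_lK_l .$$
Let $u_{lj}$ be the columns of $U_l$. By the Woodbury identity,
$$Q_{l-1}^{-1}=Q_l^{-1}+\frac1\lambda\sum_{j=1}^{d_l}\frac{u_{lj}u_{lj}^\top}{u_{lj}^\top Q_lu_{lj}}. \tag{3}$$
In particular, all $Q_l$ and $H_l$ are positive definite. We call $S=Q_0^{-1}-I$ the *signal-to-noise matrix*. It depends only on the $U_l$, and its range is the span of their columns.

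**Proposition 2.1.** *For every network and every square-integrable target $t=t(x,\omega)$,*
$$\mathbb E\|t-z_k\|^2=\mathbb E\|t\|_{Q_0}^2+\sum_{l=1}^k\mathbb E\big\|h_l-K_l(t-z_{l-1})\big\|_{H_l}^2. \tag{4}$$
*If $f$ is the network map, then*
$$R=\operatorname{Tr}(S^+\Sigma_f)+\sum_{l=1}^k\mathbb E\big\|h_l-K_l(f+S^+f-z_{l-1})\big\|_{H_l}^2. \tag{5}$$

**Understanding the regularizer.** The first term of (5) sees only the second moment of the network map. The other terms give each block its own regression problem: predict a fixed linear image of the error that the earlier blocks have left. This motivates the following definition.

**Definition 2.2 (self-correcting network).** A network is *self-correcting toward $t$* if $h_l=K_l(t-z_{l-1})$ almost surely for every $l$.

If $t$ is a linear function of $x$, the self-correcting network has the form (2).

### 2.2 The induced regularizer

A block of width $d_l$ can divide its units, possibly fractionally, among at most $d_l$ output directions. The next definition records the result.

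**Definition 2.3 (rate region).** Let $\mathcal C_l\subset\mathbb R^p$ consist of the vectors $(\log(1+m_i/\lambda))_{i\le p}$, where $m\ge0$, $\sum_im_i\le d_l$, and at most $d_l$ entries of $m$ are nonzero. The *rate region* is
$$\mathcal C=\operatorname{conv}\mathcal C_1+\dots+\operatorname{conv}\mathcal C_k .$$

By concavity of the logarithm,
$$\mathcal C\subseteq\Big\{\mu\ge0:\ \sum_i\mu_i\le N\rho\Big\}, \tag{6}$$
with equality when all $d_l=1$. Relative to a map of rank $r$, we call an architecture *wide* if all $d_l\ge r$. We call it *sequential* if all $d_l=1$ and $N\ge r$.

**Theorem 2.4 (Induced regularizer).** *Let $f$ have rank $r\ge1$.*

*(a) For every architecture,*
$$\Theta(f)=\inf_{\{U_l\}}\operatorname{Tr}(S^+\Sigma_f)\ \ge\ \min_{\mu\in\mathcal C}\sum_{i=1}^r\frac{\sigma_i^2}{e^{\mu_i}-1}. \tag{7}$$
*The infimum is over weights whose columns span a space containing $v_1,\dots,v_r$. If $f$ is linear, restricting to linear residual networks leaves $\Theta(f)$ unchanged.*

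*(b) If the architecture is wide or sequential, then (7) is an equality and the infimum is attained.*

*(c) For $k$ blocks of any common width, a regularizer at most the right side of (7) is achieved with $k+r$ blocks of that width.*

For one block of width $d\ge r$, the theorem gives the familiar value $\frac\lambda d\|f\|_*^2$. Further blocks change the shape of the penalty.

**Corollary 2.5.** *For $k$ blocks of width $d\ge r$,*
$$\Theta(f)=\min_{m\ge0,\ \sum_im_i=d}\ \sum_{i=1}^r\frac{\sigma_i^2}{(1+m_i/\lambda)^k-1},$$
*and*
$$\Big(\frac{\lambda}{d+r\lambda}\Big)^k\|f\|_{2/(k+1)}^2\le\Theta(f)\le\Big(\frac\lambda d\Big)^k\|f\|_{2/(k+1)}^2 .$$

The same quasi-norm arises from weight decay in a plain linear network with $k$ hidden layers (see Ongie and Parhi, 2026, Section 9.1). Here it applies to nonlinear maps as well.

**Remark 2.6.** The convex envelope can be exponentially smaller than $\Theta$. Take all $d_l=1$ and put $\nu=1/(e^{N\rho}-1)$. Since $\sum_i(e^{\mu_i}-1)\le1/\nu$ on $\mathcal C$, Cauchy–Schwarz gives $\Theta(f)\ge\nu\|f\|_*^2$. Equality holds at rank one. Every $f$ is a convex combination of rank-one maps of the same nuclear norm, so the envelope is $\nu\|f\|_*^2$. For $r\le N$ unit singular values, however, $\Theta(f)=r/(e^{N\rho/r}-1)$.

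### 2.3 Global optimality

Let $f^*(x)=\mathbb E[y\mid x]$ and $L^*=\mathbb E\|y-f^*(x)\|^2$. In this subsection, $r$, $\sigma_i$ and $v_i$ refer to $\Sigma=\Sigma_{f^*}$, which we assume is nonzero. The distortion–rate function of a Gaussian source with covariance $\Sigma$ is given by reverse water-filling (Cover and Thomas, 2006, Theorem 10.3.3):
$$D_\Sigma(c)=\sum_{i=1}^r\min(\sigma_i^2,\tau),\qquad\text{where }\ \frac12\sum_{i=1}^r\Big(\log\frac{\sigma_i^2}\tau\Big)_+=c. \tag{8}$$

**Theorem 2.7 (Rate–distortion).**

*(a) Every network with $N$ readout units satisfies*
$$L_\theta\ \ge\ L^*+D_\Sigma\Big(\frac N2\log\frac1{1-\theta}\Big).$$
*If $N\ge r$, a sequential network attains equality.*

*(b) For a wide or sequential architecture,*
$$\min L_\theta=L^*+\min_{\mu\in\mathcal C}\sum_{i=1}^r\sigma_i^2e^{-\mu_i},$$
*and the optimal $\mu_1^*,\dots,\mu_r^*$ are unique. A network is a global minimizer if and only if it is self-correcting toward $f^*$ and $Q_0v_i=e^{-\mu_i^*}v_i$ for all $i\le r$.*

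*(c) For a sequential architecture, or for $k$ blocks of width $d\ge r$, every global minimizer has the map*
$$f=\sum_{i=1}^r\Big(1-\big(\tau/\sigma_i^2\big)^{\gamma}\Big)_+v_iv_i^\top f^* .$$
*In the sequential case, $\gamma=1$ and $\tau$ is given by (8) with $c=N\rho/2$. In the other case, $\gamma=k/(k+1)$ and $\sum_i\big((\sigma_i^2/\tau)^{1/(k+1)}-1\big)_+=d/\lambda$.*

*All three statements also hold within the class of linear residual networks, with $f^*$ replaced by the least-squares predictor $M^*x$.*

The data need not be Gaussian. Nor is part (a) a consequence of data processing: a unit that survives transmits a real number exactly, so its channel has infinite capacity. The finite rate comes from the linear readout and from the fact that a unit is computed before its own mask is drawn.

Part (c) gives a low-rank bias for nonlinear targets, since every direction with $\sigma_i^2\le\tau$ is removed. One block soft-thresholds the singular values. As $k$ grows, the rule approaches $\sigma\mapsto(\sigma-\tau/\sigma)_+$, which leaves large singular values almost unchanged.

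Approaching these minima does not require noiseless access to $f^*$. A wide ReLU layer with its own dropout, followed by the linear residual blocks, comes arbitrarily close (Appendix A.3).

By (4), optimizing the input weights of a linear residual network leaves the nonconvex objective $J(\{U_l\})=\operatorname{Tr}(Q_0\Sigma)$. Its landscape is benign.

**Theorem 2.8 (No spurious valleys).** *Suppose $d_l>p$ for all $l$. Every stationary point of $J$ with positive semidefinite Hessian is a global minimum. From any weights of the linear residual network, there is a continuous path to a global minimizer along which $L_\theta$ never increases.*

### 2.4 ReLU networks and other losses

Consider the standard ReLU residual network, with dropout on every hidden unit:
$$s_0=(x,0)\in\mathbb R^n,\qquad s_l=s_{l-1}+\tilde U_lB_l(\tilde V_ls_{l-1}+c_l)_+ .$$
It has $k$ blocks of width $d$, and its output $z_k$ is the last $p$ coordinates of $s_k$. We allow two losses:

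- the squared loss, with $\mathbb E[y\mid x]=f^*(x)$;
- the cross-entropy of the logits $(z_k,0)$, with labels drawn from $\operatorname{softmax}(f^*(x),0)$.

Let $\mathcal E_k(d)$ be the infimum of the dropout objective over the weights and over $n\ge d_0+p$, minus the Bayes risk.

**Theorem 2.9.** *Suppose $x$ has a density, and $f^*$ is computed by a ReLU network and is not almost surely zero. For either loss there are $c,C>0$, independent of $d$, such that for all large $d$,*
$$c\,d^{-k}\le\mathcal E_k(d)\le C\,d^{-(k-1)}.$$
*If $f^*$ has one hidden layer, then $c\,d^{-k}\le\mathcal E_k(d)\le C\,d^{-k}$.*

The rate–distortion bound also extends to convex regression losses, at twice the rate. Write $\operatorname{ent}(y)$ for differential entropy.

**Theorem 2.10.** *Let $\ell:\mathbb R^p\to[0,\infty)$ be convex and coercive, and let $\operatorname{ent}(y)$ be finite. For every network with $N$ readout units and every $\beta>0$,*
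$$\beta\,\mathbb E\,\ell(y-z_k)\ \ge\ \operatorname{ent}(y)-N\rho-\log\int e^{-\beta\ell(u)}\,du .$$
*The coefficient $\rho$ cannot be reduced. Equality is attained for the $\ell_1$ loss when $y=x$ has i.i.d. Laplace coordinates and $p$ divides $N$.*

This is the Shannon lower bound (Shannon, 1959) at rate $N\rho$.

## 3 Proof Ideas

**Sketch of the proofs of Theorems 2.4 and 2.7.** There are three steps.

1. Treat the error $t-z_l$ as a state and $h_l$ as a control corrupted by the mask. Completing the square backward from the output gives (4). This eliminates the activations and leaves an optimization over $S$.
2. Determine which matrices $S$ an architecture can produce.
3. Use majorization to reduce the matrix problem to a convex program in the rates.

The last two steps are the following lemmas.

**Lemma 3.1.** *(a) A matrix $S$ arises from the architecture $\{d_l\}$ if and only if*
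$$I+S=TT^\top,\qquad T=(I+G_k)^{1/2}\cdots(I+G_1)^{1/2},$$
*for some $G_l\succeq0$ with $\operatorname{Tr}G_l=d_l/\lambda$ and $\operatorname{rank}G_l\le d_l$.*

*(b) If all $d_l=1$, then $S$ arises if and only if $S\succeq0$, $\operatorname{rank}S\le N$ and $\det(I+S)=e^{N\rho}$.*

**Lemma 3.2.** *If $S$ arises from the architecture and $v_1,\dots,v_p$ is an orthonormal basis, then $\big(v_i^\top\log(I+S)\,v_i\big)_{i\le p}\in\mathcal C$.*

The origin of the rate is visible in (3). A block of one unit multiplies $\det Q$ by exactly $1-\theta$, whatever its direction. Minimizing $\operatorname{Tr}(Q_0\Sigma)$ with a prescribed determinant and $Q_0\preceq I$ is reverse water-filling. Lemma 3.1(b) shows that oblique directions realize fractional rates exactly, so nothing is lost to rounding.

**Sketch of the proof of Theorem 2.8.** Stationarity under rotations produces a symmetric matrix that commutes with every $G_l$. The second-order condition then puts all units of a block in the top eigenspace of its negative gradient. These are the optimality conditions of the convex program.

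**Sketch of the proofs of Theorems 2.9 and 2.10.** Both lower bounds follow the error one block at a time. The first tracks a Huber loss. The second tracks the integral of $e^{-\Psi}$, where $\Psi$ is the optimal remaining cost; this integral takes the place of the determinant. For the ReLU upper bound, the first block identifies the linear piece of $f^*$ containing $x$, and the later blocks correct the error.

## 4 A Worked Example

Let $\theta=1/2$, and let the target have singular values $4,2,1,\frac12$. The table evaluates Theorem 2.7 for five arrangements of 32 readout units.

| Blocks × width | $1\times32$ | $2\times16$ | $4\times8$ | $8\times4$ | $32\times1$ |
|---|---|---|---|---|---|
| $\min L_\theta-L^*$ | 1.5625 | 0.472 | 0.125 | 0.0357 | 0.03125 |

The first column is the nuclear norm solution. The last is the Gaussian distortion at 16 bits, which is fifty times smaller. No choice of wiring or activations improves on it.

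## 5 Discussion

The closest work is that of Cavazza et al. (2018), Mianjy et al. (2018), and Mianjy and Arora (2019) on plain linear networks. Pal et al. (2020) extended the nuclear norm picture to nonlinear networks with dropout in the last layer, which corresponds to our case $k=1$. Arora et al. (2021) derived explicit regularizers and capacity bounds for matrix sensing and two-layer ReLU networks. Maass and Chizat (2026) showed that dropout and random gradient masking have the same dynamics in large residual networks, while our exact formulas concern finite sizes.

Achille and Soatto (2018) related multiplicative noise to an information bottleneck by adding an information term to the loss. Here the rate comes from the unmodified objective. Greff et al. (2017) and Jastrzębski et al. (2018) argued that residual networks refine an estimate iteratively. Theorem 2.7(b) shows that, in our setting, optimality under dropout forces this behavior.

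Several of our tools come from control and communication theory.

- The recursion for $Q_l$ is the Riccati recursion for linear-quadratic control with multiplicative noise (Athans et al., 1977; Imer et al., 2006).
- The quantity $\rho/2$ is the mean-square capacity of Elia (2005). Xiao et al. (2012) use sums of such capacities to characterize stabilizability, and Ranade and Sahai (2019) treat other moments for scalar systems.
- Repeatedly sending the remaining error is the feedback scheme of Elias (1956) and Schalkwijk and Kailath (1966).
- Majorization is used in a similar way for relay chains by Rong and Hua (2009).
- The grouping of columns in the proof of Theorem 2.8 follows Benedetto and Fickus (2003).

To our knowledge, the resulting characterizations of dropout's regularizer, optima and landscape are new.

The results have limits that suggest further work. The readout must be linear, which excludes a final normalization layer. For a prescribed activation and a bounded total size, (7) and Theorem 2.7(a) are lower bounds and need not be attained. The same is true when the stream has no room to keep a copy of the input. Theorem 2.8 gives descent paths, but does not prove that stochastic gradient descent finds them. Finally, we have not studied how the rate $N\rho/2$ affects generalization.

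## A Proofs of the Main Results

We use three classical facts about majorization (Marshall et al., 2011).

- **(Schur–Horn)** A vector is the diagonal of a real symmetric matrix with a given spectrum if and only if the spectrum majorizes it.
- **(Horn)** For invertible square matrices $X_l$, the vector $\sum_l\log\sigma(X_l)$ majorizes $\log\sigma(X_1\cdots X_k)$. Here $\sigma$ lists the singular values in decreasing order.
- **(Rado)** A vector majorized by $a$ is a convex combination of permutations of $a$.

Let $\mathcal F_l$ be the $\sigma$-field generated by $(x,\omega,b_1,\dots,b_l)$.

### A.1 Properties of the explicit regularizer

**Proof of Proposition 2.1.** Put $e_l=t-z_l$, so that $e_l=e_{l-1}-U_lB_lh_l$. Both $e_{l-1}$ and $h_l$ are $\mathcal F_{l-1}$-measurable, and $B_l$ is independent of $\mathcal F_{l-1}$. We have $\mathbb EB_l=I$ and $\mathbb E[B_l\Gamma B_l]=\Gamma+\lambda\operatorname{Diag}\Gamma$ for every fixed $\Gamma$. Hence
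$$\begin{aligned}\mathbb E\big[\|e_l\|_{Q_l}^2\mid\mathcal F_{l-1}\big]&=\|e_{l-1}\|_{Q_l}^2-2h_l^\top U_l^\top Q_le_{l-1}+h_l^\top H_lh_l\\&=\|e_{l-1}\|_{Q_{l-1}}^2+\|h_l-K_le_{l-1}\|_{H_l}^2 .\end{aligned}$$
Taking expectations and summing over $l$ gives (4).

The output lies in the range of $S$, and so does $f(x)$. Take $t=f+S^+f=(I+S)S^+f$. Then
$$\mathbb E\|t-z_k\|^2=\mathbb E\|S^+f\|^2+R,\qquad \|t\|_{Q_0}^2=\|S^+f\|^2+f^\top S^+f .$$
Substituting into (4) gives (5). ∎

**Lemma A.1.** *For any $\{U_l\}$, the network that is self-correcting toward $t(x)$ has map $(I-Q_0)t$.*

*Proof.* We have $e_l=(I-U_lB_lK_l)e_{l-1}$. Since $Q_{l-1}=Q_l-Q_lU_lK_l$, the mean of this factor is $Q_l^{-1}Q_{l-1}$. The factors are independent and their means telescope, so $\mathbb E[e_k\mid x]=Q_0t$. ∎

### A.2 The induced regularizer

**Proof of Lemma 3.1.** (a) Set $T_k=I$. Given $T_l$ with $Q_l^{-1}=T_lT_l^\top$, define
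$$w_{lj}=\frac{T_l^{-1}u_{lj}}{\|T_l^{-1}u_{lj}\|},\qquad G_l=\frac1\lambda W_lW_l^\top,\qquad T_{l-1}=T_l(I+G_l)^{1/2}, \tag{9}$$
where $W_l$ has columns $w_{lj}$. Equation (3) becomes $Q_{l-1}^{-1}=T_l(I+G_l)T_l^\top=T_{l-1}T_{l-1}^\top$. This proves necessity, with $T=T_0$.

Conversely, let the $G_l$ be given and define the $T_l$ by (9). Write $\lambda G_l=WW^\top$ with $W\in\mathbb R^{p\times d_l}$. The matrix $W^\top W$ has trace $d_l$, so its spectrum majorizes the all-ones vector. By Schur–Horn, there is an orthogonal $O$ such that $W_l=WO$ has unit columns. Take $U_l=T_lW_l$.

(b) Necessity follows from (3) and from $\det(I+G_l)=1+1/\lambda$. We prove sufficiency by induction on $N$. The case $N=0$ is trivial.

Let $P=I+S$, and let $e^{\mu_1},\dots,e^{\mu_s}$ be its eigenvalues larger than one. Thus $s=\operatorname{rank}S\le N$ and $\sum_i\mu_i=N\rho$. For a unit vector $a$ in the range of $S$ and $\eta\in(0,1]$, put
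$$u=\eta S^{1/2}a,\qquad S'=S-uu^\top=S^{1/2}(I-\eta^2aa^\top)S^{1/2}\succeq0 .$$
Then
$$\frac{\det(I+S')}{\det P}=1-\eta^2\,a^\top(I-P^{-1})a .$$
On the range of $S$, the matrix $I-P^{-1}$ has eigenvalues $1-e^{-\mu_i}$. Since $\max_i\mu_i\ge\rho$, the largest is at least $\theta$.

- If $s<N$, let $a$ be a top eigenvector, and choose $\eta$ so that the ratio is $1-\theta$.
- If $s=N$, then $\min_i\mu_i\le\rho$ as well. So some unit vector $a$ in the range satisfies $a^\top(I-P^{-1})a=\theta$. Take $\eta=1$, which lowers the rank by one.

In both cases $\operatorname{rank}S'\le N-1$ and $\det(I+S')=e^{(N-1)\rho}$. By induction, blocks $2,\dots,N$ can be chosen so that $Q_1^{-1}=I+S'$. Comparing determinants in $P=Q_1^{-1}+uu^\top$ gives $u^\top Q_1u=e^\rho-1=1/\lambda$. With $U_1=u$, equation (3) yields $Q_0^{-1}=P$. ∎

**Proof of Lemma 3.2.** The decreasing list of eigenvalues of $\log(I+G_l)$ lies in $\mathcal C_l$. By Horn's inequality, the sum of these lists majorizes the spectrum of $\log(TT^\top)$. By Schur–Horn, that spectrum majorizes the diagonal in any orthonormal basis. The set $\mathcal C$ is convex and permutation invariant, so Rado's theorem completes the proof. ∎

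**Lemma A.2.** *Let $v_1,\dots,v_r$ be orthonormal and $\mu\in\mathcal C$. If the architecture is wide or sequential, it produces an $S$ such that each $v_i$ is an eigenvector of $\log(I+S)$ with eigenvalue at least $\mu_i$. If $\mathcal C$ is the region of $k$ blocks of any common width, the same holds with $k+r$ blocks of that width.*

*Proof.* We may set the coordinates of $\mu$ beyond $r$ to zero, since this keeps $\mu$ in $\mathcal C$. Every nonnegative decomposition of $\mu$ is then supported on the first $r$ coordinates.

In the sequential case, increase $\mu_1$ until $\sum_i\mu_i=N\rho$. Then apply Lemma 3.1(b) to $S=\sum_i(e^{\mu_i}-1)v_iv_i^\top$.

In the wide case, the part of $\mathcal C_l$ supported on the first $r$ coordinates is
$$\Big\{a\in\mathbb R_{\ge0}^r:\ \sum_i(e^{a_i}-1)\le d_l/\lambda\Big\}, \tag{10}$$
which is convex. So $\mu=\sum_la_l$ with $a_l\in\mathcal C_l$. Increase a largest entry of each $a_l$ until its budget is used exactly, and take $G_l=\sum_i(e^{a_{li}}-1)v_iv_i^\top$. These matrices commute, and Lemma 3.1(a) gives $I+S=\prod_l(I+G_l)$.

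For a common width, $\mathcal C=k\operatorname{conv}\mathcal C_1$. Carathéodory's theorem gives $\mu=\sum_{j=0}^rk\pi_ja_j$, with $a_j\in\mathcal C_1$ and a probability vector $\pi$. Use the preceding construction with $\lceil k\pi_j\rceil$ blocks of type $a_j$. This takes at most $k+r$ blocks. Give any remaining blocks the type $a_0$. ∎

**Proof of Theorem 2.4.** Every network with map $f$ satisfies the span condition, and $R\ge\operatorname{Tr}(S^+\Sigma_f)$ by (5). Conversely, take any $\{U_l\}$ satisfying the span condition, and make the network self-correcting toward $t=(I+S)S^+f$. By Lemma A.1, its map is $S(I+S)^{-1}t=f$. By (5), its regularizer equals $\operatorname{Tr}(S^+\Sigma_f)$. If $f$ is linear, this network has the form (2).

Let $\Lambda=\log(I+S)$ and $\phi(\mu)=1/(e^\mu-1)$. The function $\phi$ is convex and decreasing on $(0,\infty)$. On the range of $S$, which contains each $v_i$, we have $S^+=\phi(\Lambda)$. Jensen's inequality gives
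$$\operatorname{Tr}(S^+\Sigma_f)=\sum_i\sigma_i^2\,v_i^\top\phi(\Lambda)v_i\ge\sum_i\sigma_i^2\,\phi(v_i^\top\Lambda v_i).$$
Lemma 3.2 now proves (a). Applying Lemma A.2 to a minimizer in (7) proves (b) and (c). ∎

**Proof of Corollary 2.5.** The sum of $k$ copies of the convex set (10) is its dilation by $k$. This gives the formula. By Hölder's inequality,
$$\min\Big\{\sum_i\sigma_i^2a_i^{-k}:\ a>0,\ \sum_ia_i=c\Big\}=c^{-k}\|f\|_{2/(k+1)}^2 .$$
The two bounds follow from $(m_i/\lambda)^k\le(1+m_i/\lambda)^k-1\le(1+m_i/\lambda)^k$. ∎

### A.3 Global optima of the dropout objective

**Proof of Theorem 2.7.** By orthogonality, $L_\theta=L^*+\mathbb E\|f^*-z_k\|^2$. For linear residual networks this also holds with $f^*=M^*x$, because $z_k$ is linear in $x$ for each choice of masks. Apply (4) with $t=f^*$, then Jensen's inequality and Lemma 3.2:
$$L_\theta-L^*\ \ge\ \sum_i\sigma_i^2\,v_i^\top e^{-\Lambda}v_i\ \ge\ \sum_i\sigma_i^2e^{-v_i^\top\Lambda v_i}\ \ge\ \min_{\mu\in\mathcal C}\sum_i\sigma_i^2e^{-\mu_i}. \tag{11}$$
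The last objective is strictly convex in $(\mu_1,\dots,\mu_r)$, so these coordinates of its minimizer are unique. The three inequalities are equalities exactly when, respectively:

1. the network is self-correcting toward $f^*$;
2. each $v_i$ with $i\le r$ is an eigenvector of $\Lambda$;
3. $v_i^\top\Lambda v_i=\mu_i^*$ for each $i\le r$.

For a wide or sequential architecture, choose $\{U_l\}$ by Lemma A.2 and make the network self-correcting. Its excess risk is at most the right side of (11), so equality holds. This network has the form (2) when $f^*$ is linear. This proves (b).

On the simplex in (6), the Karush–Kuhn–Tucker (KKT) conditions give $\mu_i^*=(\log(\sigma_i^2/\tau))_+$, with value $D_\Sigma(N\rho/2)$. Together with (6) and (11), this proves (a).

For $k$ blocks of width $d\ge r$, we minimize $\sum_i\sigma_i^2(1+m_i/\lambda)^{-k}$ subject to $m\ge0$ and $\sum_im_i=d$. The KKT conditions give $1+m_i/\lambda=\max\{1,(\sigma_i^2/\tau)^{1/(k+1)}\}$. In both cases of (c), Lemma A.1 identifies the optimal map as $\sum_i(1-e^{-\mu_i^*})v_iv_i^\top f^*$, which is the stated formula. ∎

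*Approximation with a ReLU layer.* One-hidden-layer ReLU networks are dense in $L^2$ of the input distribution (Hornik, 1991, applied to a difference of two ReLUs). Replacing each unit by the average of $m$ independently dropped copies adds variance $O(1/m)$. So a dropped ReLU layer can compute a target $t(x,\omega)$ arbitrarily close to $f^*$ in $L^2$. Blocks that self-correct toward $t$ have $\mathbb E\|t-z_k\|^2=\mathbb E\|t\|_{Q_0}^2$ by (4). By the triangle inequality, their excess risk tends to $\operatorname{Tr}(Q_0\Sigma)$.

**Proof of Theorem 2.8.** By (3), $J$ depends only on the directions of the columns. On the product of unit spheres, (9) is an analytic change of variables from $\{U_l\}$ to $\{W_l\}$, with inverse $u_{lj}=T_lw_{lj}/\|T_lw_{lj}\|$. Put
$$X_l=(I+G_l)^{-1/2},\quad Y_l=X_1\cdots X_l,\quad Z=Y_k\Sigma Y_k^\top,\quad Z_l=Y_l^{-1}ZY_l,\quad Z_0=Z .$$
Then $J=\operatorname{Tr}Z$. Fix a stationary point with positive semidefinite Hessian.

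*Step 1: commutation.* Inserting a factor $I+\Delta$ after $X_l$ in the product $Y_k$ changes $J$ by $2\operatorname{Tr}(\Delta Z_l)$ to first order. Rotating $W_1,\dots,W_l$ by an orthogonal $O$ replaces $Y_l$ with $OY_lO^\top$, and the outer factor $O$ does not affect $J$. So $\operatorname{Tr}(\Delta Z_l)=0$ for every skew-symmetric $\Delta$, and $Z_l$ is symmetric.

The identity $X_lZ_l=Z_{l-1}X_l$ and its transpose give $X_l^2Z_l=Z_lX_l^2$. Since $X_l$ is positive definite, $Z_l$ commutes with $X_l$, and hence $Z_l=Z_{l-1}$. Thus $Z_l=Z$ for all $l$, and $Z$ commutes with every $G_l$.

A change in $G_l$ alone gives $dJ=2\operatorname{Tr}(ZX_l^{-1}dX_l)$. Differentiating $X_l^{-2}=I+G_l$ turns this into
$$dJ=-\operatorname{Tr}(E_l\,dG_l),\qquad E_l=Z(I+G_l)^{-1}\succeq0 .$$

*Step 2: all columns lie in the top eigenspace.* Fix $l$ and drop it from the notation. By stationarity on the spheres, $Ew_j=\alpha_jw_j$ for each column. Consider a direction $\dot W$ with $\dot w_j\perp w_j$ and $\dot WW^\top+W\dot W^\top=0$. Along the corresponding geodesic,
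$$\lambda G(s)=\lambda G+s^2\sum_j\big(\dot w_j\dot w_j^\top-\|\dot w_j\|^2w_jw_j^\top\big)+O(s^3).$$
The Hessian condition therefore requires
$$\sum_j\dot w_j^\top(E-\alpha_jI)\dot w_j\le0. \tag{12}$$

Group the columns by eigenvalue. Different groups are orthogonal, and there are more than $p$ columns. So some group $\mathcal I$, with eigenvalue $\alpha$, is linearly dependent. Take $a\ne0$ supported on $\mathcal I$ with $Wa=0$. If $E$ had an eigenvector $v$ with eigenvalue above $\alpha$, then $\dot W=va^\top$ would violate (12). Hence $\alpha$ is the largest eigenvalue of $E$.

The Gram matrix of $\mathcal I$ is singular and has unit diagonal. So there is a unit vector $c$ supported on $\mathcal I$ with $\|Wc\|>1$. Suppose some column $j$ has $\alpha_j<\alpha$. Set $\dot w_j=Wc$, set $\dot w_i=-c_iw_j$ for $i\in\mathcal I$, and set the other columns to zero. This direction is tangent, and $\dot WW^\top$ is skew-symmetric. The left side of (12) is $(\alpha-\alpha_j)(\|Wc\|^2-1)>0$, a contradiction.

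*Step 3: global optimality.* Let $\tau_l>0$ be the largest eigenvalue of $E_l$. We have shown that $E_l\preceq\tau_lI$ and $E_lG_l=\tau_lG_l$. In a common eigenbasis of $Z$ and $G_l$, this says that $G_l=(Z/\tau_l-I)_+$.

So all the $G_l$, and also $\Sigma=Y_k^{-1}ZY_k^{-\top}$, are diagonal in an eigenbasis of $Z$. Let $a_{li}$ be the diagonal entries of $\log(I+G_l)$, and let $\sigma_i^2$ be those of $\Sigma$, zeros included. Then
$$\sigma_i^2\exp\Big(-\sum_ma_{mi}\Big)\le\tau_le^{a_{li}},\qquad\text{with equality if }a_{li}>0,$$
and $\sum_i(e^{a_{li}}-1)=d_l/\lambda$. These are the KKT conditions for minimizing the convex function $\sum_i\sigma_i^2\exp(-\sum_la_{li})$ over the sets $\mathcal C_l$, which are convex because $d_l>p$. Hence $J$ equals the lower bound in (11).

*Step 4: the path.* Start from any weights. If a unit has a zero output column, first shrink its input weights to zero and then make the column nonzero. The output does not change.

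Next, for $l=k,\dots,1$ in turn, move $(A_l,V_l)$ along a segment to $(K_lM^*,-K_l)$. In (4), the terms after $l$ stay zero and those before $l$ do not change. Term $l$ decreases to zero. From now on keep $(A_l,V_l)=(K_lM^*,-K_l)$, so that $L_\theta=L^*+J$, and rescale the columns to unit length.

The function $J$ is analytic and semialgebraic on a compact manifold. It therefore has finitely many critical values, and each gradient trajectory converges to a stationary point (Łojasiewicz, 1984). Follow a trajectory to its limit. If the limit is not a global minimum, Steps 1–3 give a direction of negative curvature. Move a short distance along it and repeat. Each round ends at a lower critical value, so the process terminates. ∎

### A.4 ReLU networks and other losses

**Proof of Theorem 2.9.** *Lower bound.* Let $\psi(s)=s^2$ for $|s|\le1$ and $\psi(s)=2|s|-1$ otherwise. This function is convex and satisfies $\psi(as)\ge\min(1,a^2)\psi(s)$.

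For either loss, the conditional excess risk of predicting $z$ at $x$ is convex in $z$. It has a positive definite Hessian and minimum value zero at $f^*(x)$. It is therefore at least $c(x)\psi(\|z-f^*(x)\|)$. Here $c(x)>0$ is a quarter of the least Hessian eigenvalue on the unit ball around $f^*(x)$.

Fix $x$ with $f^*(x)\ne0$, and let $\epsilon_l$ be the component of $f^*(x)-z_l$ along $f^*(x)$. Then $\epsilon_l=\epsilon_{l-1}-\sum_jb_{lj}a_j$, where the $a_j$ are $\mathcal F_{l-1}$-measurable. The conditional mean of $\psi(\epsilon_l)$ is a convex symmetric function of $(a_j)$. Replacing every $a_j$ by their average cannot increase it. With $\xi\sim\operatorname{Bin}(d,\theta)$, we obtain
$$\mathbb E[\psi(\epsilon_l)\mid\mathcal F_{l-1}]\ \ge\ \psi(\epsilon_{l-1})\,\inf_{a\in\mathbb R}\mathbb E\min\{1,(1-a\xi)^2\}.$$

For large $d$, the central limit theorem gives each of the events $\xi\ge\theta d+\sqrt d$ and $\xi\le\theta d-\sqrt d$ probability at least $c_\theta>0$. We have $|1-a\xi|\ge d^{-1/2}$ on the first event if $a\theta d\ge1$, and on the second otherwise. So the infimum is at least $c_\theta/d$. Iterating and integrating over $x$,
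$$\mathcal E_k(d)\ge(c_\theta/d)^k\,\mathbb E\big[c(x)\psi(\|f^*(x)\|)\big].$$
The last expectation is positive.

*Upper bound.* Both excess risks are at most $\mathbb E\|f^*-z_k\|^2$, since the Hessian of log-sum-exp is at most $I$. Cover $\mathbb R^{d_0}$ by finitely many closed polyhedra $\Omega_j$ with disjoint interiors, such that $f^*$ equals an affine map $f_j$ on $\Omega_j$. Almost every $x$ lies in exactly one of them. Each block will use at most $C_0$ groups of $m=\lfloor d/C_0\rfloor$ identical units, where $C_0$ depends only on $f^*$.

The first block has a group computing $(a^\top x+c)_+$ for each inequality $a^\top x+c\le0$ defining $\Omega_j$. It adds these units into a spare stream coordinate $g_j\ge0$. If $x\in\Omega_j$, then $g_j=0$. Let $\mathcal G$ be the event that every such group keeps at least one unit. On $\mathcal G$, we have $g_j>0$ whenever $x\notin\Omega_j$. This event is independent of $x$, and $\Pr(\mathcal G^c)\le C_0(1-\theta)^m$.

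If $f^*$ has one hidden layer, the first block also contains a group for each of its units, with output weights divided by $m$. Then $\mathbb E\|f^*-z_1\|^2=O(1/m)$. Otherwise take $z_1=0$.

Each later block has, for every piece $j$, output coordinate $i$ and sign $\pm$, a group computing
$$\big(\pm(f_j(x)-z_{l-1})_i-\kappa g_j\big)_+ .$$
These units are written to coordinate $i$ of the output with weight $\pm1/m$. For all masks and all $\kappa\ge0$, we have $\|z_l\|\le C_1(1+\|x\|)$, with $C_1$ independent of $m$ and $\kappa$.

Fix $x$ lying in a single piece, and fix masks in $\mathcal G$. For large $\kappa$, only the units of that piece can be active. Each coordinate of the error is then multiplied by one minus an average of $m$ fresh scaled masks. This factor has conditional second moment $\lambda/m$. By dominated convergence,
$$\limsup_{\kappa\to\infty}\mathbb E\|f^*-z_k\|^2\le(\lambda/m)^{k-1}\,\mathbb E\|f^*-z_1\|^2+O\big((1-\theta)^m\big).$$
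Both upper bounds follow. ∎

**Proof of Theorem 2.10.** Regard the network as $N$ blocks of one unit, with columns $u_1,\dots,u_N$. Define $\Psi_N=\beta\ell$ and
$$\Psi_{l-1}(w)=(1-\theta)\Psi_l(w)+\theta\min_{a\in\mathbb R}\Psi_l(w-au_l).$$
By induction, each $\Psi_l$ is finite, nonnegative, convex and coercive. The mask $b_l$ is independent of $(y,\mathcal F_{l-1})$, so $\mathbb E\Psi_l(y-z_l)\ge\mathbb E\Psi_{l-1}(y-z_{l-1})$. Hence
$$\beta\,\mathbb E\ell(y-z_N)\ge\mathbb E\Psi_0(y).$$

On a line parallel to $u_l$, let $w^*$ minimize $\Psi_l$. By convexity,
$$\Psi_{l-1}(w^*+su_l)\ge\Psi_l\big(w^*+(1-\theta)su_l\big).$$
Integrating along each line, and then over the lines, gives $\int e^{-\Psi_{l-1}}\le(1-\theta)^{-1}\int e^{-\Psi_l}$. Therefore $\int e^{-\Psi_0}\le e^{N\rho}\int e^{-\beta\ell}$. Nonnegativity of relative entropy gives $\mathbb E\Psi_0(y)\ge\operatorname{ent}(y)-\log\int e^{-\Psi_0}$, which proves the bound.

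For equality, let the coordinates of $y=x$ be independent with density $e^{-|s|}/2$. Then $\operatorname{ent}(y)=p\log(2e)$ and $\int e^{-\beta\|u\|_1}du=(2/\beta)^p$. At $\beta=e^{N\rho/p}$, the bound reads
$$\mathbb E\|y-z_N\|_1\ge p(1-\theta)^{N/p}.$$
Give each coordinate $N/p$ units, each of which writes the entire remaining error of that coordinate if it survives. The error is then $y_i$ if all these units are dropped, and zero otherwise. This attains the bound. ∎
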